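# A Two-Fifths Law for Talking and Working: Top-k Federated Learning in the High-Dimensional Limit with Low-Rank Losses and Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy control for federated learning needs to know how much extra computing ("working") is caused by a given cut in communication ("talking"). For Top-$k$ sparsification with error feedback, the general guarantees charge at least a factor $\delta=d/k$ in rounds. We determine the actual charge in a high-dimensional model. The losses are smooth, possibly non-convex functions of a fixed number of delocalized directions, the gradient noise has an isotropic Gaussian component, the error memory starts from its stationary law, and $d\to\infty$. In this limit the compressor acts exactly as a linear filter, which for large $\delta$ is an explicit half-order momentum. When the devices share a sparsity $\delta$, the step size need not shrink with $\delta$. At low noise and high accuracy, the worst-case number of rounds under the best constant step size then grows as $\Theta(\delta^{2/5})$, against $\Omega(\delta)$ for random sparsification with error feedback. For a common loss we obtain the corresponding law for every sparsity profile and derive an energy-efficient allocation. When both losses and sparsities differ, we give an example that diverges unless the step size is $O(1/\delta)$, and a server-side filter that removes this restriction for large sparsities.

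## I. Introduction

A mobile device in federated learning (FL) spends energy on computing gradients and on uploading them. Two standard measures reduce the uploads. *Temporal sparsity* merges $H$ gradient computations into one upload. *Gradient sparsity* keeps the $k=d/\delta$ largest of the $d$ coordinates and stores the others in an error memory. Both can prolong training, so an energy controller must know the price of each.

Li et al. [1] formulated this control problem for devices with individual sparsities $\delta_m$. Their convergence bound depends on $H$ times the root mean square of the $\delta_m$, so it prices the two measures alike. Their experiments, however, found temporal sparsity the more harmful, and sparsities in the hundreds are known to work in practice [2]. Later theory has kept the linear price. For an $L$-smooth loss with initial gap $\Delta$, the best general bounds contain a term of $\delta L\Delta/\varepsilon^2$ rounds for reaching gradient norm $\varepsilon$ [3], [4]. Whenever this term dominates, they predict no saving in traffic.

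These bounds use only the fact that Top-$k$ is a contraction. We instead compute what Top-$k$ does to a gradient signal that is spread over many noisy coordinates. Throughout, the losses depend on a fixed number of delocalized directions, the noise has an isotropic Gaussian component, and $d\to\infty$ at a fixed horizon. Step sizes and batch sizes are constant. The memory starts from its stationary law unless stated otherwise. In this model our contributions are as follows.

- We derive the exact limit of the training process, with local steps, unequal sparsities and non-convex losses. Each compressor becomes a linear filter. As $\delta\to\infty$, its transfer function is uniformly asymptotic to $\tanh(y)/y$, where $y=\sqrt{\delta(1-z)/2}$.

- If the devices share a sparsity or a loss, we prove convergence with a server step size of order $1/L$. For equal sparsities, low noise, no local drift and small $\varepsilon$, the worst-case number of rounds is $\Theta(\delta^{2/5}L\Delta/\varepsilon^2)$. Random sparsification with error feedback needs $\Omega(\delta L\Delta/\varepsilon^2)$.

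- In the same regime, when uploads are expensive enough, the optimal energy scales as $(\text{talking price})^{2/5}(\text{working price})^{3/5}$. For a common loss it is attained by sparsities proportional to the squares of the upload prices.

- If both losses and sparsities differ, letting one device upload more can make training diverge. For sparsities above an absolute constant, we remove this instability by filtering at the server.

Section II discusses earlier work. Section III presents the limit and the convergence analysis, and Section IV applies them to compression control. Section V compares the schemes, and Section VI concludes.

## II. Related Work

Error feedback for sparsified SGD was analyzed in [5] and combined with local steps in [6], on which the analysis in [1] builds. The terms temporal and gradient sparsity come from [7]. Sharper rates appear in [3], [4], and recent work develops a tight theory over contractive compressors [8] and methods whose leading stochastic term is free of compression [9]. Huang et al. [10] showed that the linear dependence on $\delta$ is necessary for the worst contractive compressor. Our results concern Top-$k$ itself under additional structure, so they do not conflict with that bound.

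Gains beyond the worst case are known for rare features [11] and for fixed thresholds [12]. Random projections can exploit a small Hessian trace [13]. The gradients in our model are dense, and the devices run ordinary Top-$k$. High-dimensional limits of uncompressed SGD are studied in [14], and momentum with sparse updates in [15]. We know of no earlier derivation of the filter or the exponent below for Top-$k$ training.

Several ideas come from elsewhere. Mitliagkas et al. [16] observed that geometric delays act as momentum. A random walk that is reset at a threshold is the basic model of event-triggered sampling [17]. Populations of noisy integrate-and-fire neurons are known to have a response that decays as the inverse square root of frequency [18]. Our limit proof follows Le Cam's third lemma [19], and our convergence proof is a passivity argument in the spirit of [20]. The rotating gradients in our lower bound are related to the heavy-ball cycles of [21].

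## III. Federated Learning with Compression in High Dimension

### A. Algorithm and Model

There are $M$ devices with losses $f_m$ on $\mathbb R^d$, and $F=\frac1M\sum_m f_m$. Device $m$ keeps an error memory $\boldsymbol e_m$. Round $t=0,\dots,T-1$ has three steps.

1. *Working.* Device $m$ sets $\boldsymbol w^0=\boldsymbol w_t$. For $j=0,\dots,H-1$, it computes a stochastic gradient $\boldsymbol g^j$ at $\boldsymbol w^j$ and sets $\boldsymbol w^{j+1}=\boldsymbol w^j-\eta_0\boldsymbol g^j$.
2. *Talking.* It forms $\boldsymbol u=\boldsymbol e_m+\frac1H\sum_j\boldsymbol g^j$, uploads $\boldsymbol p_{m,t}=\mathrm{Top}_{k_m}(\boldsymbol u)$, and stores $\boldsymbol e_m=\boldsymbol u-\boldsymbol p_{m,t}$.
3. *Aggregation.* The server broadcasts $\boldsymbol w_{t+1}=\boldsymbol w_t-\frac\eta M\sum_m\boldsymbol p_{m,t}$.

The choice $\eta=H\eta_0$ gives the method analyzed in [1], with a constant batch size. The choice $\eta_0=0$ gives gradient accumulation.

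**Assumption 1 (Low-rank losses).** We have $f_m(\boldsymbol w)=\ell_m(U^\top\boldsymbol w)$. The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns, and its largest row norm tends to zero as $d\to\infty$. Each $\ell_m$ has an $L$-Lipschitz gradient. With $\ell=\frac1M\sum_m\ell_m$ and $x_0=U^\top\boldsymbol w_0$, we have $\ell(x_0)-\inf\ell\le\Delta$.

**Assumption 2 (Noise).** A stochastic gradient of $f_m$ at $\boldsymbol w$ equals $Ua_m(U^\top\boldsymbol w;\mathcal D)+s\boldsymbol\xi$, where $s>0$. The mini-batch $\mathcal D$ and the vector $\boldsymbol\xi\sim N(0,I_d)$ are drawn afresh and independently. The estimator $a_m(x;\mathcal D)$ is continuous in $x$, has mean $\nabla\ell_m(x)$, and has variance at most $\sigma_0^2$.

Assumption 1 idealizes the observation that gradients concentrate in a small subspace [22]. The Gaussian term may be natural noise, privacy noise or added dither. We let $d\to\infty$ with $d/k_m\to\delta_m\in[1,\infty)$. The functions $\ell_m$ and $a_m$, the point $x_0$ and all other parameters stay fixed. Note that $\|\nabla F(\boldsymbol w)\|=\|\nabla\ell(U^\top\boldsymbol w)\|$.

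We write $\sigma^2=\sigma_0^2+rs^2$ and $\bar\delta=\frac1M\sum_m\delta_m$. The letters $c,C$ denote positive absolute constants. For sequences, $\hat h(z)=\sum_nh_nz^n$ and $(h*a)_t=\sum_{n=0}^th_na_{t-n}$.

### B. The High-Dimensional Limit

A single coordinate driven by i.i.d. $N(0,1)$ inputs $\xi_t$ is described by

$$V_t=e_t+\xi_t,\qquad p_t=V_t\mathbf 1\{|V_t|>\theta_t\},\qquad e_{t+1}=V_t-p_t,\tag{1}$$

where $\theta_t$ is chosen so that $\Pr(|V_t|>\theta_t)=1/\delta$.

Let $S_n$ be a standard Gaussian random walk from $0$, and let $\tau$ be its exit time from $[-\theta,\theta]$. There is a unique $\theta\ge0$ with $\mathbb E\tau=\delta$. By renewal theory, the law

$$\mu_\delta(\cdot)=\delta^{-1}\,\mathbb E\sum_{0\le n<\tau}\mathbf 1\{S_n\in\cdot\}$$

is stationary for (1), with $\theta_t=\theta$. In this stationary chain, define $h_n=\mathbb E[p_n\xi_0]$. We write $h^m$ for this sequence when $\delta=\delta_m$.

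The memory is *warm* if the initial entries of each $\boldsymbol e_m$ are independent draws from $\mu_{\delta_m}$, multiplied by $s/\sqrt H$. A device that knows $s$ can generate them locally. The memory is *cold* if it starts at zero.

**Theorem 1.** Under Assumptions 1 and 2 with warm memory, for every fixed $T$, the sequence $(U^\top\boldsymbol w_t)_{t\le T}$ converges in law to the process

$$x_{t+1}=x_t-\frac\eta M\sum_m\Big[(h^m*\bar a_m)_t+\frac s{\sqrt H}\zeta_{m,t}\Big].\tag{2}$$

Here $\bar a_{m,t}$ is the mean of the $H$ estimates $a^j=a_m(x^j;\mathcal D^j_{m,t})$ along the local path $x^0=x_t$, $x^{j+1}=x^j-\eta_0(a^j+s\xi^j_{m,t})$.

Each of the families $\xi$ and $\zeta$ is i.i.d. $N(0,I_r)$. They are jointly Gaussian and independent of the mini-batches. Their only nonzero cross-covariances are $\mathbb E[\zeta_{m,t}(\xi^j_{m,t-n})^\top]=h^m_nI_r/\sqrt H$ for $n\ge0$.

With cold memory the same holds, with $h_n$ replaced in round $t$ by $h_n^{(t)}=\mathbb E[p_t\xi_{t-n}]$ and the covariance of $\zeta_{m,t}$ multiplied by $\mathbb Ep_t^2$. Both are computed from (1) with $\delta=\delta_m$ and $e_0=0$.

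*Proof.* See Appendix A. ∎

Thus a warm compressor spreads the signal over time, while the isotropic noise leaves it white and with unchanged variance. The next theorem identifies the filter. For $\operatorname{Re}u\ge0$, let

$$\chi(u)=\frac{\tanh\sqrt{u/2}}{\sqrt{u/2}}=\sum_{n=1,3,5,\dots}\frac8{n^2\pi^2+2u}.\tag{3}$$

**Theorem 2.** For every $\delta\ge1$, we have $h_0>0$, $h_n\ge0$, $\sum_nh_n=1$ and $\sum_nnh_n\le C\delta$. Moreover,

$$\sup_{|z|\le1}\left|\frac{\hat h(z)}{\chi(\delta(1-z))}-1\right|\le C\delta^{-1/8}.\tag{4}$$

*Proof.* See Appendix B. ∎

For $\delta|1-z|\gg1$ this gives $\hat h(z)\approx\sqrt{2/\delta}\,(1-z)^{-1/2}$, which is a summation of order one half.

For comparison, let *Rand* upload each coordinate of $\boldsymbol u$ independently with probability $1/\delta$. Theorem 1 also holds for Rand, started from its own stationary memory, with

$$\hat h(z)=\frac1{1+(\delta-1)(1-z)}.\tag{5}$$

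This is ordinary momentum. For $1/\delta\ll|1-z|\ll1$ on the unit circle, its phase lag approaches $90^\circ$, whereas that of Top-$k$ approaches $45^\circ$. The smaller lag is the source of the faster convergence below.

### C. Convergence Analysis and Discussion

Call the system *matched* if all $\delta_m$ are equal or all $\ell_m$ are equal. Put

$$\Pi(\omega)=\frac1M\sum_m(1+\delta_m|\omega|)^{-1/2}.$$

For $\gamma>0$, define the *slowdown* $\Lambda(\gamma)\ge1$ as the unique solution of

$$\Lambda\cdot\Pi\big(\gamma/\sqrt\Lambda\big)=1.\tag{6}$$

For equal sparsities, (6) reads $\Lambda^{5/2}=\Lambda^{1/2}+\gamma\delta$, so $\Lambda=\Theta((1+\gamma\delta)^{2/5})$. Since $\Pi(\omega)$ decreases and $\sqrt\omega\,\Pi(\omega)$ increases for $\omega>0$,

$$\sqrt{\gamma'/\gamma}\,\Lambda(\gamma)\le\Lambda(\gamma')\le\Lambda(\gamma)\qquad\text{for }\gamma'\le\gamma.\tag{7}$$

Let $\kappa^2=\sup_x\frac1M\sum_m\|\nabla\ell_m(x)-\nabla\ell(x)\|^2$.

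**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Consider the limit (2) for a matched system with warm memory, and write $\Lambda=\Lambda(\eta L)$. If $\eta L\le c_0$ and $\eta_0L(H-1)\le c_0/\sqrt\Lambda$, then

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\ell(x_t)\|^2\le C\left[\frac{\Lambda\Delta}{\eta T}+\frac{\Lambda^{3/2}\eta L\sigma^2}{MH}+\Lambda\eta_0^2L^2(H-1)(\sigma^2+H\kappa^2)\right].\tag{8}$$

If $\eta_0(H-1)=0$, the last term is absent and $\kappa$ may be infinite.

*Proof.* See Appendix C. ∎

To isolate the cost of compression, take $\sigma_0=0$ and $\eta_0(H-1)=0$, and let $s\to0$ after $d\to\infty$. On every finite horizon, (2) tends to the *noiseless recursion*

$$x_{t+1}=x_t-\frac\eta M\sum_m\big(h^m*\nabla\ell_m(x)\big)_t.\tag{9}$$

The proof of Theorem 3 covers (9), with $\sigma=0$. For this recursion the bound is sharp.

**Theorem 4.** Fix any $\eta>0$ and any sparsities, and let $L\Delta/\varepsilon^2\ge C\bar\delta^{3/2}$. There is a common $L$-smooth loss $\ell$ on $\mathbb R^3$ with initial gap at most $\Delta$ for which (9) satisfies

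$$\|\nabla\ell(x_t)\|>\varepsilon\qquad\text{for all }t\le\frac{c\,\Lambda(\eta L)\,\Delta}{\eta\varepsilon^2}.$$

If $\eta L\ge8$, the loss can be chosen so that this holds for all $t$. For Rand with a common sparsity $\delta$, both claims hold with $1+\eta L\delta$ in place of $\Lambda(\eta L)$.

*Proof.* See Appendix D. ∎

**Corollary 1 (Two-fifths law).** Consider (9) for a matched system, with $L\Delta/\varepsilon^2\ge C\bar\delta^{3/2}$. Under the best constant step size, the worst-case number of rounds needed to reach gradient norm $\varepsilon$ is $\Theta(\Lambda(1)L\Delta/\varepsilon^2)$. For equal sparsities it is $\Theta(\delta^{2/5}L\Delta/\varepsilon^2)$, whereas Rand needs $\Omega(\delta L\Delta/\varepsilon^2)$.

*Proof.* Theorem 3 with $\eta=c_0/L$ gives the upper bound. By (7), $\Lambda(\gamma)/\gamma\ge\Lambda(1)/8$ for $\gamma\le8$. Also $(1+\gamma\delta)/\gamma\ge\delta$. Theorem 4 now gives both lower bounds. ∎

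In this regime a device computes $\Theta(H\delta^{2/5}L\Delta/\varepsilon^2)$ gradients. Sparsifying by a factor $\delta$ therefore costs as much work, up to a constant, as accumulating $\delta^{2/5}$ gradients per upload.

The coupling $\eta=H\eta_0$ with $H>1$ is also covered by Theorem 3, which then permits $\eta L=c\delta^{-1/6}$. For a common loss and low noise, this gives $O(\delta^{1/2}L\Delta/\varepsilon^2)$ rounds. We do not claim that this last exponent is sharp.

For bounded losses, the upper bound of Corollary 1 survives a cold start.

**Corollary 2.** Consider the noiseless recursion for a matched system with cold memory. Suppose that $\sup\ell-\inf\ell\le\Delta$ and $\eta=c_0/L$. Then gradient norm $\varepsilon$ is reached within $t_1+C\Lambda(1)L\Delta/\varepsilon^2$ rounds, where $t_1$ depends only on the sparsities.

*Proof.* See Appendix E. ∎

## IV. Energy-Efficient Federated Learning: Problem Formulation and Control

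### A. System Model and Problem Formulation

Suppose that index-value pairs have a fixed length, so that device $m$ spends energy $E_m/\delta_m$ on the payload of one round. Let $W$ be the average energy per device and round spent on computing and on fixed overheads. In the regime of Corollary 1, the worst-case energy per device is $\Theta(\Gamma L\Delta/\varepsilon^2)$, where

$$\Gamma=\Lambda(1)\,(X+W),\qquad X=\frac1M\sum_m\frac{E_m}{\delta_m}.$$

The control problem is to minimize $\Gamma$ over the sparsities. Let $E_{\rm a}$ and $E_{\rm h}$ be the arithmetic and harmonic means of the $E_m$.

**Corollary 3.**

(i) Among equal sparsities, if $E_{\rm a}\ge W$, the minimum of $\Gamma$ is $\Theta(E_{\rm a}^{2/5}W^{3/5})$. This order is attained at $\delta=E_{\rm a}/W$.

(ii) For a common loss, every profile has $\Gamma\ge E_{\rm h}^{2/5}W^{3/5}$. The profile

$$\delta_m=\frac{E_m^2}{E_{\rm h}W}\tag{10}$$

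attains this bound within a factor $2\sqrt2$, provided that $\min_m\delta_m\ge(E_{\rm h}/W)^{1/5}\ge1$.

*Proof.* Part (i) follows from $\Gamma=\Theta(\delta^{2/5}(E_{\rm a}/\delta+W))$.

For (ii), write $\Lambda=\Lambda(1)$. Equation (6) and the Cauchy–Schwarz inequality give

$$\Lambda^{-5/4}\le\frac1M\sum_m\delta_m^{-1/2}\le\sqrt{X/E_{\rm h}}.$$

Since $X+W\ge X^{2/5}W^{3/5}$, the lower bound follows. Under (10) we have $X=W$. Put $\Lambda_*=(E_{\rm h}/W)^{2/5}$. The proviso says that $\delta_m\ge\sqrt{\Lambda_*}$, which gives $\Pi(\Lambda_*^{-1/2})\ge1/(\sqrt2\Lambda_*)$. Hence $\Lambda\le\sqrt2\Lambda_*$. ∎

The objective in [1] leads to $\delta_m\propto E_m^{1/3}$ when its logarithmic factor and box constraints are ignored. Rule (10) moves much more of the traffic to devices with good channels.

### B. Compression Control with Heterogeneous Data

The matching condition in Theorem 3 cannot be dropped.

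**Theorem 5.** For every $\varrho>1$ there are a constant $C_\varrho$ and two $L$-smooth quadratic losses on $\mathbb R$, with strongly convex average, such that the following holds. If $\delta_1=\delta\ge C_\varrho$, $\delta_2=\varrho\delta$, $\eta L\ge C_\varrho/\delta$ and $x_0\ne0$, then the solution of (9) satisfies $\limsup_t|x_t|^{1/t}>1$.

*Proof.* Choose $b\in(\varrho^{-1/2},1)$, and let $\ell_1=-bLx^2/2$ and $\ell_2=Lx^2/2$. As formal power series,

$$\hat x(z)\Big[1-z+\frac{\eta L}2z\big(\hat h^2(z)-b\hat h^1(z)\big)\Big]=x_0,$$

where superscripts index the devices. Since $\chi(\varrho u)/\chi(u)\to\varrho^{-1/2}$ as $u\to\infty$, we can fix $u>0$ with $\chi(\varrho u)<b\chi(u)$. By (4), the bracket is negative at $z=1-u/\delta$ once $C_\varrho$ is large. It equals $1$ at $z=0$, so it vanishes somewhere in $(0,1)$. Hence $\hat x$ has radius of convergence below $1$. ∎

With both sparsities equal to $\varrho\delta$, the same instance converges for $\eta L\le c_0$. The divergence is thus caused by letting the first device upload more, which delivers its gradients sooner.

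The server can undo the unequal delays. In the *equalized* scheme it replaces $\boldsymbol p_{m,t}$ by

$$\tilde{\boldsymbol p}_{m,t}=\frac1{h^m_0}\Big(\boldsymbol p_{m,t}-\sum_{n=1}^th^m_n\,\tilde{\boldsymbol p}_{m,t-n}\Big).$$

The devices are unchanged.

**Corollary 4.** There is an absolute constant $\delta_0$ with the following property. Let Assumptions 1 and 2 hold with warm memory and all $\delta_m\ge\delta_0$. The system need not be matched. If $\gamma=\eta L\le c$ and $\eta_0L(H-1)\le c$, the limit of the equalized scheme satisfies (8) with $\Lambda=1$ and the additional term

$$C\gamma^2\log(1/\gamma)\,\frac{\bar\delta\,rs^2}{MH}.$$

*Proof.* See Appendix C. ∎

## V. Performance Comparison

The comparison is analytical. The table concerns the noiseless limit with warm memory, small $\varepsilon$ and the best constant step size. Entries are worst-case orders in units of $L\Delta/\varepsilon^2$.

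| Scheme | Rounds | Coordinates uploaded by device $m$ |
|---|---|---|
| No sparsification | $\Theta(1)$ | $\Theta(d)$ |
| Rand, equal sparsities | $\Omega(\delta)$ | $\Omega(d)$ |
| Top-$k$, equal sparsities | $\Theta(\delta^{2/5})$ | $\Theta(d\,\delta^{-3/5})$ |
| Top-$k$, common loss | $\Theta(\Lambda(1))$ | $\Theta(d\,\Lambda(1)/\delta_m)$ |
| Equalized Top-$k$, all $\delta_m\ge\delta_0$ | $O(1)$ | $O(d/\delta_m)$ |

Top-$k$ is polynomially better than Rand here, although no coordinate carries a large share of the signal. The advantage comes from its filter. Equalization removes the remaining slowdown, at the price of amplifying the isotropic noise.

These results have three limitations. Theorem 1 gives no rate in $d$ and excludes curvature outside the $r$ signal directions. The noise and drift terms in (8) are upper bounds only. Finally, our lower bounds concern the stated algorithms, and a method built for low-rank losses, such as random projection [13], may upload less.

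## VI. Conclusion

For low-rank delocalized losses with isotropic Gaussian noise, Top-$k$ with warm error memory becomes an explicit linear filter as the dimension grows. At low noise and equal sparsities, this filter fixes the cost of gradient sparsity at $\delta^{2/5}$ in rounds. It also yields an energy allocation and explains how unequal sparsities can destabilize training on heterogeneous data. Quantitative bounds in finite dimension and losses with full-rank curvature remain open.

## Appendix

### A. Proof of Theorem 1

Condition on all mini-batches. Put $\boldsymbol Z^j_{m,t}=\boldsymbol g^j_{m,t}/s$ and $\boldsymbol P_{m,t}=\sqrt H\boldsymbol p_{m,t}/s$. Let $Y_d$ collect all the projections $U^\top\boldsymbol Z^j_{m,t}$ and $U^\top\boldsymbol P_{m,t}$.

*Change of measure.* Let $\mathbb P_0$ be the law under which the $\boldsymbol Z^j_{m,t}$ are i.i.d. $N(0,I_d)$, so that the compressors receive pure noise. The true law shifts each of them by the predictable vector $Ua^j_{m,t}/s$. Its density with respect to $\mathbb P_0$ is therefore

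$$\mathcal L=\exp\sum_{m,t,j}\left(\frac{\langle a^j_{m,t},U^\top\boldsymbol Z^j_{m,t}\rangle}s-\frac{\|a^j_{m,t}\|^2}{2s^2}\right).$$

The projected global and local iterates are linear in $Y_d$, apart from the constant $x_0$. Hence $\mathcal L=\mathcal L(Y_d)$ for a continuous function that does not depend on $d$.

*A central limit theorem under $\mathbb P_0$.* Let $R_i$ list the $i$-th entries of all the $\boldsymbol Z$ and $\boldsymbol P$. Let $R_i^\circ$ be the same list when Top-$k$ is replaced by the deterministic thresholds of (1), with the same inputs. The $R_i^\circ$ are i.i.d. and centered.

We claim that the two systems differ in $o(d)$ coordinates, in probability. Suppose this holds before round $t$. By the law of large numbers, $k_m+o(d)$ entries exceed $\theta_t$ in magnitude in the threshold system, and hence also in the Top-$k$ system. In the latter, the set of these entries and the Top-$k$ set are nested, so they differ in $o(d)$ elements. The claim follows by induction.

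Exchangeability now gives $\mathbb P_0(R_1\ne R_1^\circ)\to0$. The entries of both lists are bounded by the sum of the magnitudes of that coordinate's normalized initial memories and inputs. This sum is square integrable and its law does not depend on $d$. So $\mathbb E_0\|R_1-R_1^\circ\|^2\to0$.

Negating the initial memories and inputs of coordinate $i$ preserves $\mathbb P_0$. It negates $R_i-R_i^\circ$ and leaves all other coordinates unchanged. These differences are therefore orthogonal. Writing $U_i$ for the rows of $U$, we get

$$\mathbb E_0\Big\|\sum_iU_i\otimes(R_i-R_i^\circ)\Big\|^2=r\,\mathbb E_0\|R_1-R_1^\circ\|^2\to0.$$

Since $\max_i\|U_i\|\to0$, Lindeberg's theorem shows that $Y_d=\sum_iU_i\otimes R_i$ converges in law to a centered Gaussian $Y=(Z,P)$ with covariance $I_r\otimes\operatorname{Cov}(R_1^\circ)$.

*Identification.* In (1), an upload resets the memory to zero, after which all uploads have conditional mean zero. Hence $\mathbb E[p_tp_{t'}]=0$ for $t\ne t'$. With warm memory, the identity $\mathbb Ee_t^2+1=\mathbb Ee_{t+1}^2+\mathbb Ep_t^2$ gives $\mathbb Ep_t^2=1$. Gaussian regression gives

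$$P_m=h^m*\Big(H^{-1/2}\sum_jZ^j_m\Big)+N_m,\qquad N\text{ independent of }Z.\tag{11}$$

Given $N$, the function $\mathcal L(Y)$ is the density of the predictable shift $Z^j=a^j/s+\xi^j$. Thus $\mathbb E\mathcal L(Y)=1$.

The nonnegative variables $\mathcal L(Y_d)$ converge in law and their means converge, so they are uniformly integrable. The true law of $Y_d$ therefore converges to the law of $Y$ weighted by $\mathcal L(Y)$. Under this law, substituting $Z^j=a^j/s+\xi^j$ in (11) gives

$$\frac s{\sqrt H}P_m=h^m*\bar a_m+\frac s{\sqrt H}\zeta_m,$$

where $(\xi,\zeta)$ has the unweighted law of $(Z,P)$. This is (2). Bounded convergence removes the conditioning on the mini-batches.

Stationarity was used only to identify the coefficients, so the cold case follows as well. The proof also allows any causal linear processing of the uploads at the server. For Rand, the lists $R_i$ are already i.i.d. An input is uploaded exactly $n$ rounds later with probability $\delta^{-1}(1-\delta^{-1})^n$, which gives (5). ∎

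### B. Proof of Theorem 2

Each term of (3) has real part at least $8n^2\pi^2/(n^2\pi^2+2|u|)^2$ and modulus at most $C/(n^2+|u|)$. Summing gives

$$c(1+|u|)^{-1/2}\le\operatorname{Re}\chi(u)\le|\chi(u)|\le C(1+|u|)^{-1/2}.\tag{12}$$

Termwise comparison also gives $|\chi(u')/\chi(u)-1|\le C|u-u'|/|u'|$ in the closed right half-plane.

*Basic properties.* Let $\varphi$ be the standard normal density and $I=[-\theta,\theta]$. The normal law has increasing hazard rate. So from any start in $I$, the overshoot $|S_\tau|-\theta$ is stochastically at most $|N(0,1)|$. Wald's identity then gives $\theta\le\sqrt\delta\le\theta+1$, and $\mathbb E_x\tau\le(\theta+1)^2$ for the walk started at $x$. We set $\tau=0$ for starts outside $I$.

The stationary density $q$ of $V_t$ satisfies

$$q=\varphi*(q\mathbf 1_I)+\varphi/\delta,\qquad q=\delta^{-1}\sum_{n\ge1}q_n,\tag{13}$$

where $q_n$ is the density of $S_n$ on $\{\tau\ge n\}$ for the walk from $0$. Truncation to $I$ and convolution with $\varphi$ preserve symmetric unimodality, so $q$ is symmetric and unimodal. Dropping the constraint on the second half of the path gives $q_n(0)\le Cn^{-1/2}\Pr(2\tau\ge n)$. Therefore

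$$\|q'\|_1=2q(0)\le C\,\mathbb E\sqrt\tau/\delta\le C\delta^{-1/2}.$$

Let $\psi_n(x)=\mathbb E_x[S_\tau;\tau=n]$. Uploads after the first have conditional mean zero, so $\mathbb E[p_n\mid V_0]=\psi_n(V_0)$. Also $\mathbb E[\xi_0\mid V_0=x]=-q'(x)/q(x)$. Hence

$$h_n=-\int\psi_nq',\qquad \hat h(z)=-\int\Psi q',\qquad \Psi(x):=\mathbb E_x[z^\tau S_\tau].\tag{14}$$

We have $\psi_0=x\mathbf 1_{I^c}$ and $\psi_{n+1}=\mathbf 1_I(\varphi*\psi_n)$. By induction each $\psi_n$, like $-q'$, is odd and nonnegative on $(0,\infty)$. Thus $h_n\ge0$ and $h_0>0$. Optional stopping gives $\sum_nh_n=-\int xq'=1$. It also gives

$$|\mathbb E_x[\tau S_\tau]|=\Big|\mathbb E_x\sum_{j<\tau}S_j\Big|\le\theta(\theta+1)^2,$$

so $\sum_nnh_n\le C\delta$.

It remains to prove (4). By (12) and $|\hat h|\le1$, we may assume that $\delta$ is large. By the maximum principle and conjugation, we may take $z=e^{-i\omega}$ with $0<\omega\le\pi$. Put $u=\delta(1-z)$.

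*Low frequencies: $\omega\le\delta^{-3/4}$.* Let $\lambda=(1+i)\sqrt\omega$, so that $z=e^{-\lambda^2/2}$, and put

$$\tilde\Psi(x)=\theta\sinh(\lambda x)/\sinh(\lambda\theta).$$

Then $z^n\tilde\Psi(S_n)$ is a martingale. Since $\arg\lambda=\pi/4$, we have $|\lambda\theta\coth\lambda\theta|\le C(1+|\lambda|\theta)$. The addition formula for $\sinh$ gives

$$|\tilde\Psi(x)-x|\le C(1+|\lambda|\theta)e^{|x|-\theta}\qquad(x\notin I).$$

Optional stopping and the overshoot bound give $|\Psi-\tilde\Psi|\le C(1+|\lambda|\theta)$ on $I$. Outside $I$, we have $\Psi(x)=x$, and (13) gives $|q'(x)|\le q(0)\varphi(|x|-\theta)+|\varphi'(x)|/\delta$. Using these bounds in (14) and integrating by parts,

$$\hat h(z)=\frac{\lambda\theta}{\sinh\lambda\theta}\int q(x)\cosh(\lambda x)\,dx+O(\delta^{-1/2}+|\lambda|).$$

Integrating (13) against $\cosh\lambda x$ shows that the integral equals $(\mathbb E\cosh\lambda S_\tau-1)/u$. The addition formula for $\cosh$ and the overshoot bound give

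$$\frac{\mathbb E\cosh\lambda S_\tau-1}{\sinh\lambda\theta}=\tanh\frac{\lambda\theta}2+O(|\lambda|).$$

Put $u'=\lambda^2\theta^2/2=u(1+O(\delta^{-1/2}))$. We obtain

$$\hat h(z)=(u'/u)\chi(u')+O(\delta^{-1/2}+|\lambda|).$$

In this range $|\lambda|\le C\delta^{-3/8}$ and $|\chi(u)|\ge c\delta^{-1/8}$. Therefore

$$\hat h(z)=\chi(u)\big(1+O(\delta^{-1/4})\big).\tag{15}$$

*High frequencies: $\omega\ge\delta^{-3/4}$.* Let $Kf=\mathbf 1_I(\varphi*f)$ on $L^2(I)$ and $G=(1-zK)^{-1}$. Write $\varphi_{\pm}=\varphi(\cdot\mp\theta)$ and $(f,g)=\int_Ifg$.

The odd function $\Psi$ equals $z\varphi*\Psi$ on $I$ and $x$ outside. It has the same jump $J=\theta-\mathbb E_\theta[z^\tau S_\tau]$ at $\theta$ and at $-\theta$. Differentiating on $I$ gives

$$\Psi'=zG\big[(1-K)1+J(\varphi_++\varphi_-)\big].$$

Integration by parts in (14) gives $\hat h=\delta^{-1}+2Jq(\theta)+(q,\Psi')$. By (13), we have $(1-K)q=\varphi/\delta$ on $I$, and hence $(1-z)Gq=q-zG\varphi/\delta$. Substituting, and using $z(G\varphi,1)=\sum_{n\ge1}z^n\Pr(\tau>n)$, yields the exact identity

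$$u\,\hat h(z)=1-\mathbb Ez^\tau+2J\Big[\delta q(\theta)-z\varphi(\theta)-z^2(G\varphi,\varphi_+)\Big].\tag{16}$$

We first estimate $J$. By optional stopping, the walk from $\theta$ exits below $-\theta$ with probability at most $1/(2\theta)$. Otherwise $\tau$ equals its first ascending ladder time $\tau_+$. Sparre Andersen's theorem states that $\mathbb Ez^{\tau_+}=1-\sqrt{1-z}$ for symmetric continuous increments [23, Sec. XII.7]. Hence

$$J=\theta\sqrt{1-z}+O(1)=\sqrt u+O(1).$$

Next we bound $(G\varphi,\varphi_+)$ by the exponential-weight method of [24]. The operator $K_b=e^{bx}Ke^{-bx}$ is the compression to $I$ of a convolution with Fourier symbol $e^{b^2/2-k^2/2-ibk}$, $k\in\mathbb R$. Its numerical range lies in the closed convex hull of these values. Take $b=c\sqrt\omega$ with $c$ small. This hull is at distance at least $c'\omega$ from $e^{i\omega}$:

- If $\omega\le1/2$, the functional $\operatorname{Re}+\operatorname{Im}$ is at most $e^{b^2/2-k^2/2}(1+|bk|)\le e^{b^2}$ on the symbol. At $e^{i\omega}$ it is at least $1+\omega/2$.
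- If $\omega>1/2$, the hull lies within $O(b)$ of $[0,1]$, while $e^{i\omega}$ is at distance at least $\sin(1/2)$ from $[0,1]$.

Thus $\|(1-zK_b)^{-1}\|\le C/\omega$, and

$$|(G\varphi,\varphi_+)|\le\frac C\omega\|e^{bx}\varphi\|_2\|e^{-bx}\varphi_+\|_2\le\frac C\omega e^{-b\theta}\le\frac C\delta,$$

because $b\theta\ge c\delta^{1/8}$.

Since $|u|\ge c\delta^{1/4}$, identity (16) becomes

$$\sqrt u\,\hat h(z)=2\delta q(\theta)\big(1+O(\delta^{-1/8})\big)+O(\delta^{-1/8}).$$

In the same range, $\sqrt u\,\chi(u)=\sqrt2+O(\delta^{-1/8})$. Comparing with (15) at $\omega=\delta^{-3/4}$ shows that $2\delta q(\theta)=\sqrt2+O(\delta^{-1/8})$. This proves (4) in the remaining range. ∎

### C. Proofs of Theorem 3 and Corollary 4

Write $h=\frac1M\sum_mh^m$, $\gamma=\eta L$ and $z=e^{-i\omega}$. There are absolute constants $C_1$ and $c_1,\omega_0\in(0,1/2]$ such that

$$|\hat h|^2\le\frac1M\sum_m|\hat h^m|^2\le\frac1M\sum_m|\hat h^m|\le\min(1,C_1\Pi),\qquad \operatorname{Re}\hat h\ge c_1\Pi\ \text{ for }|\omega|\le\omega_0.\tag{17}$$

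It suffices to check these bounds for each device. For large $\delta_m$ they follow from (4) and (12). For bounded $\delta_m$ they follow from $|\hat h^m|\le1$ and $|\hat h^m-1|\le C\delta_m|\omega|$.

For a sequence $g$, write $\|g\|^2=\sum_{t<T}\|g_t\|^2$.

**Lemma 1.** Let $g_t=\nabla\ell(v_t)$ and $\ell(v_0)-\inf\ell\le\Delta$. Suppose that

$$v_{t+1}=v_t-\eta p_t,\qquad p=h*g+\frac1M\sum_mh^m*b_m+b'$$

for arbitrary sequences $b_m$ and $b'$. Put $\|b\|^2=\frac1M\sum_m\|b_m\|^2$. If $\gamma\le c_0$, then

$$\|g\|^2\le C\Lambda\big(\Delta/\eta+\|b\|^2+\Lambda\|b'\|^2\big).$$

*Proof.* Transforms of $g$ and $b_m$ use only the terms $t<T$. Integrals are with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. Put $Q=\int\Pi|\hat g|^2$. By Parseval's identity and (17),

$$\|p\|^2\le3(C_1Q+\|b\|^2+\|b'\|^2).$$

Smoothness gives $\ell(v_{t+1})\le\ell(v_t)-\eta\langle g_t,p_t\rangle+L\eta^2\|p_t\|^2/2$. Summing over $t$ and using (17) again,

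$$\int\operatorname{Re}\hat h\,|\hat g|^2\le\frac{\ell(v_0)-\ell(v_T)}\eta+\frac\gamma2\|p\|^2+\sqrt{C_1Q}\,\|b\|+\|g\|\|b'\|.\tag{18}$$

This controls the low frequencies of $g$. For the high frequencies we use $\|g_{t+1}-g_t\|\le\gamma\|p_t\|$. Let $A=\max(160,12C_1/c_1)$ and $\alpha=A\gamma$, and take $c_0\le\omega_0/A$. Define

$$\rho(\omega)=\frac A8\left|\frac{1-z}{1-(1-\alpha)z}\right|^2\ \ge\ \frac A{80}\min\Big(1,\frac{\omega^2}{\alpha^2}\Big).$$

The function $(1-(1-\alpha)z)^{-1}$ has supremum at most $1/\alpha$ and squared $L^2$ norm at most $1/\alpha$. Also

$$(1-z)\hat g=g_0-g_Tz^T+\sum_{t=1}^T(g_t-g_{t-1})z^t.$$

Together with $\|\nabla\ell\|^2\le2L(\ell-\inf\ell)$, these facts give

$$\int\rho|\hat g|^2\le\frac{\|p\|^2}{4A}+\frac{\|g_0\|^2+\|g_T\|^2}{2\gamma}\le\frac{\|p\|^2}{4A}+\frac{\Delta+\ell(v_T)-\inf\ell}\eta.\tag{19}$$

For $|\omega|\ge\omega_0$ we have $\rho\ge2$. Hence $\operatorname{Re}\hat h+\rho\ge c_1\Pi+\rho/4$ at every frequency. Let $\omega_*=\gamma/\sqrt\Lambda$. For $|\omega|\le\omega_*$, (6) gives $\Pi\ge1/\Lambda$. For $|\omega|>\omega_*$, we have $\rho\ge1/(80A\Lambda)$. Adding (18) and (19) therefore yields

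$$\frac{c_1}2Q+\frac c\Lambda\|g\|^2\le\frac{2\Delta}\eta+\frac3{2A}\big(C_1Q+\|b\|^2+\|b'\|^2\big)+\sqrt{C_1Q}\,\|b\|+\|g\|\|b'\|.$$

Since $3C_1/(2A)\le c_1/8$, Young's inequality applied to the last two terms completes the proof. ∎

*Proof of Theorem 3.* Decompose $\bar a_{m,t}=\nabla\ell_m(x_t)+D_{m,t}+n_{m,t}$, where

$$D_{m,t}=\frac1H\sum_j\big[\nabla\ell_m(x^j)-\nabla\ell_m(x_t)\big]$$

is the local drift. The sampling errors $n_{m,t}$ are orthogonal across $(m,t)$, and $\mathbb E\|n_{m,t}\|^2\le\sigma_0^2/H$. Matching gives $\frac1M\sum_mh^m*\nabla\ell_m(x)=h*\nabla\ell(x)$.

Define $y_0=0$ and

$$y_{t+1}=(1-\omega_*)y_t-\frac\eta M\sum_m\Big[(h^m*n_m)_t+\frac s{\sqrt H}\zeta_{m,t}\Big].$$

Convolution with $h^m$ does not increase $\ell_2$ norms. So

$$L^2\,\mathbb E\|y_t\|^2\le\frac{2\gamma^2\sigma^2}{MH\omega_*}=\frac{2\gamma\sqrt\Lambda\,\sigma^2}{MH}.\tag{20}$$

The sequence $v=x-y$ satisfies the hypothesis of Lemma 1 on every sample path, with

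$$b_m=\nabla\ell(x)-\nabla\ell(v)+D_m,\qquad b'=-Ly/\sqrt\Lambda.$$

Since $\|\nabla\ell(x)-\nabla\ell(v)\|\le L\|y\|$, it follows that

$$\|\nabla\ell(x)\|^2\le C\Lambda\Big(\frac\Delta\eta+L^2\|y\|^2+\frac1M\sum_m\|D_m\|^2\Big).\tag{21}$$

For one device and round, let $B=\max_{j<H}\mathbb E\|x^j-x_t\|^2$. Expanding the local steps gives

$$B\le3\eta_0^2\Big[(H-1)^2\big(\mathbb E\|\nabla\ell_m(x_t)\|^2+L^2B\big)+(H-1)\sigma^2\Big].$$

For small $c_0$, the term in $B$ is absorbed on the left. Since $\mathbb E\|D_{m,t}\|^2\le L^2B$,

$$\frac1M\sum_m\mathbb E\|D_{m,t}\|^2\le6\eta_0^2L^2\Big[(H-1)^2\big(\mathbb E\|\nabla\ell(x_t)\|^2+\kappa^2\big)+(H-1)\sigma^2\Big].$$

Insert this and (20) into the expectation of (21). The gradient term on the right has coefficient at most $Cc_0^2$, so it is absorbed on the left. This proves (8). ∎

*Proof of Corollary 4.* By Appendix A, the limit is (2) with $h^m*\bar a_m$ replaced by $\bar a_m$, and with $\zeta_m$ passed through the filter $1/\hat h^m$. For $\delta_m\ge\delta_0$, (4) and (12) show that this filter is analytic in the unit disc and satisfies $|1/\hat h^m|^2\le C(1+\delta_m|\omega|)$ on the circle.

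Repeat the preceding proof with the identity filter, which is the case $\delta=1$. Then $\Lambda\le2$, and matching is automatic. Only (20) changes. The Gaussian contribution to it is now at most

$$\frac{C\gamma^2rs^2}{MH}\int_0^\pi\frac{1+\bar\delta\omega}{(\gamma+\omega)^2}\,d\omega\le\frac{Crs^2}{MH}\Big(\gamma+\gamma^2\bar\delta\log\frac1\gamma\Big).\qquad∎$$

### D. Proof of Theorem 4

Let $h$ be the average filter, and let $D=\sum_nnh_n\le C\bar\delta$. We prescribe gradients $g_t$, define $x_{t+1}=x_t-\gamma(h*g)_t$, and then construct a loss with those gradients at those points.

*Choice of frequency.* Let $0<\gamma\le1$. Take $\beta=\Lambda(\gamma)^{-1/2}$ for Top-$k$ and $\beta=(1+\gamma\delta)^{-1/2}$ for Rand. Put $\omega=\gamma\beta$ and $\hat h=\hat h(e^{-i\omega})$. In both cases,

$$|\hat h|\le C\beta,\qquad|\operatorname{Re}\hat h|\le C\beta^2,\qquad1/\beta\le C\bar\delta^{1/2}.\tag{22}$$

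For Top-$k$, (6) and (17) give $|\hat h|\le C\beta^2$. Jensen's inequality gives $\Pi(\omega)\ge(1+\bar\delta\omega)^{-1/2}$, so $\Lambda\le C\bar\delta^{2/5}$. For Rand, (5) gives $|\hat h|\le C/(1+\delta\omega)\le C\beta$ and $0\le\operatorname{Re}\hat h\le|\hat h|^2(1+\delta\omega^2)\le2|\hat h|^2$.

*A helical trajectory.* Let $N=\lceil(2D+1/\gamma)/\beta\rceil$. In $\mathbb R\times\mathbb C\cong\mathbb R^3$, set

$$g_t=(-a_t,\ b_te^{i\omega t}).$$

The amplitude $b_t$ is $0$ until time $N$, rises linearly to $1$ at time $2N$, and then stays at $1$. The slope $a_t$ is $1$ until time $2N$, falls linearly to $\beta$ at time $3N$, and then stays at $\beta$. Thus $1\le\|g_t\|\le\sqrt2$ for all $t$.

For $t<N$, the gradient does not change and the point advances along the first axis. For $t\ge N$, three bounds hold:

- The first coordinate advances by at least $\gamma\beta\sum_{n\le N}h_n\ge\gamma\beta/2$, by Markov's inequality.
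- The complex coordinate moves by at most $\gamma(|\hat h|+D/N)\le C\gamma\beta$, because $|b_t-b_{t-n}|\le n/N$.
- The gradient changes by at most $\omega+2/N\le3\gamma\beta$.

Consequently, along the polygon through $x_0,\dots,x_T$, arc length is at most $C$ times Euclidean distance. The linear interpolant $g(\cdot)$ of the gradients is $6$-Lipschitz in arc length. Define $f$ on the polygon as the line integral of $g$ from $x_0$. Any two points $y,y'$ of the polygon then satisfy

$$\|g(y)-g(y')\|\le C\|y-y'\|,\qquad|f(y')-f(y)-\langle g(y),y'-y\rangle|\le C\|y-y'\|^2.$$

By the $C^{1,1}$ extension theorem [25], data satisfying these two inequalities on a subset of a Hilbert space extend to the whole space, with a gradient whose Lipschitz constant is an absolute multiple of $C$. Denote the extension by $f$.

*The loss decreases slowly.* One step changes $f$ by

$$-\gamma\Big\langle\frac{g_t+g_{t+1}}2,(h*g)_t\Big\rangle.$$

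Its magnitude is always at most $2\gamma$. For $t>3N$ it is at most

$$\gamma\Big(\beta^2+|\operatorname{Re}\hat h|+\omega|\hat h|+2\sum_{n>t-3N}h_n\Big).$$

The tail sums add up to at most $D$ over $t$. By (22), on the polygon,

$$|f|\le B:=C(\gamma\beta^2T+\bar\delta^{3/2}).$$

Within distance $\sqrt B$ of the polygon, we have $|f|\le CB$ and $\|\nabla f\|\le C\sqrt B$. Multiply $f$ by a smooth cutoff supported there and equal to $1$ near the polygon, with first and second derivatives of order $B^{-1/2}$ and $B^{-1}$. The result, still called $f$, has the prescribed gradients and satisfies $|f|\le CB$ everywhere. It is $C_2$-smooth for an absolute constant $C_2\ge8$.

*Scaling.* If $\eta L<8$, use this construction with $\gamma=\eta L/C_2$. After a translation, set

$$\ell(x)=\frac{4\varepsilon^2C_2}L\,f\Big(\frac{Lx}{2\varepsilon C_2}\Big).$$

This loss is $L$-smooth, and its gradients along (9) are $2\varepsilon g_t$ for $t\le T$. Its initial gap is at most $C\varepsilon^2B/L$. This is at most $\Delta$ when $T=\lfloor cL\Delta/(\gamma\beta^2\varepsilon^2)\rfloor$ and $L\Delta/\varepsilon^2\ge C\bar\delta^{3/2}$. By (7), $\beta^{-2}\ge c\Lambda(\eta L)$ for Top-$k$. For Rand, $\beta^{-2}\ge c(1+\eta L\delta)$. This proves the claims for $\eta L<8$.

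*Large steps.* Let $\gamma=\eta L\ge8$, and prescribe $g_t=-1$ on a line. The step lengths $\gamma\sum_{n\le t}h_n$ are at least $4$ once $t\ge2D$. Put $f'=-1$ to the left of $x_0$ and on every step shorter than $4$.

On a step of length at least $4$, let $f'$ rise from $-1$ with slope $1$ to a level in $[0,1]$, stay there, and return to $-1$ with slope $-1$. Its integral over the step is negative at level $0$ and nonnegative at level $1$. Choose the level that makes it zero. Then $f$ is $1$-smooth, has initial gap at most $8D+5$, and has derivative $-1$ at every iterate. Scaling as above, with $1$ in place of $C_2$, completes the proof. ∎

### E. Proof of Corollary 2

In (1), for $x\ge0$,

$$\Pr(|e_{t+1}|>x)=\big(\Pr(|e_t+\xi_t|>x)-1/\delta\big)_+.$$

This update is monotone in the stochastic order of $|e_t|$. Starting from zero, the laws of $|e_t|$ therefore increase and remain below the stationary law. So the laws of $e_t$ and the thresholds converge. The limit law is stationary for the limit threshold, with upload probability $1/\delta$. By renewal theory, that threshold is $\theta$ and the law is $\mu_\delta$. Hence $h_n^{(t)}\to h_n$ for every $n$.

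Only paths with no upload in rounds $t-n,\dots,t-1$ contribute to $h_n^{(t)}$. Each round has conditional upload probability at least $\Pr(|\xi_0|>\theta)$. So $|h_n^{(t)}|\le B\varrho^n$ for some $\varrho<1$. Here $\varrho$ and $B$ depend only on the sparsities, and $B$ may change from line to line. The same statements hold for the average filter.

Write $\Lambda=\Lambda(c_0)$, and set $h_n^{(t)}=0$ for $n>t$. By dominated convergence, there is a $t_0$ with

$$\sum_n\sup_{t\ge t_0}|h^{(t)}_n-h_n|\le c/\Lambda,$$

where $c$ is small. Apply Lemma 1 from any time $t'\ge t_0$, with $g_t=\nabla\ell(x_t)$. The perturbation $b'$ has two parts. The error in the filter contributes norm at most $c\|g\|/\Lambda$, which is absorbed on the left. The gradients before $t'$ contribute squared norm at most $BR_{t'}$, where $R_{t'}=\sum_{n=1}^{t'}\varrho^n\|g_{t'-n}\|^2$. Letting the horizon grow,

$$\sum_{t\ge t'}\|g_t\|^2\le C\Lambda L\Delta+BR_{t'}.\tag{23}$$

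Since $\|g_t\|^2\le2L\Delta$ for all $t$, taking $t'=t_0$ gives $\sum_t\|g_t\|^2\le BL\Delta$. Hence $\sum_{t'}R_{t'}\le BL\Delta$. So the last term in (23) is at most $L\Delta$ for some $t'\in[t_0,t_1]$, where $t_1$ depends only on the sparsities. From that time on, at most $C\Lambda L\Delta/\varepsilon^2$ iterates have gradient norm above $\varepsilon$. Finally, $\Lambda\le\Lambda(1)$ by (7). ∎
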